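\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Luk}{\textnormal{\L}\forall}
\newcommand{\RPL}{\textnormal{RPL}\forall}
\newcommand{\GL}{\textnormal{G\L}\forall}
\newcommand{\Gtwo}{\textnormal{G}^2\textnormal{\L}\forall}
\newcommand{\Gthree}{\textnormal{G}^3\textnormal{\L}\forall}
\newcommand{\HR}{{}^*\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\To}{\Rightarrow}
\newcommand{\cut}{\textnormal{(cut)}}
\newcommand{\can}{\textnormal{(can)}}

\begin{document}

\title[Admissible cuts for RPL$\forall$]
{Admissible cuts in the repetition-free hypersequent calculus for first-order rational Pavelka logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cut is not admissible for Gerasimov's hypersequent calculus $\Gthree$ for first-order rational Pavelka logic. Working with hypersequents without free variables, we determine the sentences on which it is admissible. Cut is admissible on every prenex sentence, and it is admissible on an arbitrary sentence iff one sequent computed from that sentence is provable. Cancellation, the one-premise form of cut, behaves differently. It is admissible only on sentences semantically equivalent to quantifier-free ones, and one cancellation of a prenex sentence can replace all the cuts in a proof of a sentence. These results rest on an exact completeness theorem for the cut-free calculus with respect to hyperreal interpretations, under which quantified formulas need not have truth values.
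\end{abstract}

\maketitle

\section{Introduction}

Baaz and Metcalfe \cite{BM} gave a cut-free hypersequent calculus $\GL$ for first-order infinite-valued {\L}ukasiewicz logic $\Luk$. For first-order rational Pavelka logic $\RPL$ \cite{Hajek}, Gerasimov introduced calculi without structural rules, among them $\Gtwo$ \cite{Ger17} and the repetition-free calculus $\Gthree$ \cite{Ger18a}. He showed in \cite{Ger18b} that $\Gthree$ is a conservative extension of $\GL$ and that, with cut added, it proves every sentence provable in H\'ajek's Hilbert-type calculus for $\RPL$.

Two forms of the cut rule are in use for these logics, \emph{cut} proper and \emph{cancellation} (see \cite{MOG,Wei}):
$$
\frac{\G\mid\Gamma_1\To C,\Delta_1;\quad \G\mid\Gamma_2,C\To\Delta_2}
{\G\mid\Gamma_1,\Gamma_2\To\Delta_1,\Delta_2}\ \cut_C,
\qquad
\frac{\G\mid\Gamma,C\To C,\Delta}{\G\mid\Gamma\To\Delta}\ \can_C.
$$
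Both are admissible in the propositional calculus \cite{MOG}, but cut elimination fails in the first-order one \cite{BM}. We ask \emph{for which sentences $C$ these rules are admissible for $\Gthree$}. In terms of proof search, the question is which lemmas one may use and still be sure that a cut-free proof exists. We have not found this question in the literature. The completeness theorems known to us for the full cut-free calculi do not answer it, because they are approximate or use an infinitary rule \cite{BM,Ger20,Wei}.

Our approach comes from the repetition-free rules of $\Gthree$, three of which replace a formula by a new variable that bounds its truth value. We take the set of such bounds as the meaning of a formula, with one set for each side of a sequent.

In Section~\ref{sec:compl}, we prove that $\Gthree$ is sound and complete for the resulting semantics over the hyperreal numbers. As a by-product, $\Gtwo$ and $\Gthree$ prove the same sentences, which was asked in \cite{Ger18a}. In Section~\ref{sec:prenex}, we construct prenex forms that preserve provability. Section~\ref{sec:cut} shows that $\cut_C$ is admissible for all prenex sentences $C$ and gives a criterion for arbitrary sentences. Section~\ref{sec:can} gives a criterion for $\can_C$ and shows that it can hold only if $C$ is equivalent to a quantifier-free sentence. It also shows that both admissibility problems are undecidable over sufficiently rich signatures. In Section~\ref{sec:one}, we replace all the cuts in a proof of a sentence by one cancellation of a prenex sentence.

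Several of our tools are borrowed. Treating the two sides of a sequent separately in a semantics for cut-free proofs goes back to Sch\"utte \cite{Schutte}; for hypersequents, cf.\ the work of Lahav and Avron on G\"odel logic \cite{LA}. We extract countermodels from open branches in the usual way, as is done for an infinitary calculus in \cite{Ger20}. Our addition of sets of bounds and our notion of width belong to the arithmetic of Dedekind cuts studied by Fornasiero and Mamino \cite{FM}. The automorphism argument in Theorem~\ref{th:qf} follows the idea of Ehrenfeucht and Mostowski \cite{EM}.

We now fix the syntax and semantics. The signature is countable and includes infinitely many constants called \emph{parameters}. $\RPL$-\emph{formulas} are built by $\to,\forall,\exists$ from predicate symbols with argument terms and from truth constants $\bar r$, where $r\in[0,1]$ is rational. In $\Luk$-\emph{formulas}, the only truth constant is $\bar0$. Under a \emph{real interpretation}, predicates take values in $[0,1]$, we have $|\bar r|=r$ and $|A\to B|=\min(1,1-|A|+|B|)$, and $\forall,\exists$ are read as $\inf,\sup$. Two sentences are \emph{equivalent} if their values agree under all real interpretations. We put $\|A\|=|A|-1$, so that
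$$\|A\to B\|=\min(0,\|B\|-\|A\|).$$
We abbreviate $A\to\bar0$ by $\neg A$, $(A\to B)\to B$ by $A\vee B$, and $\neg(A\to\neg B)$ by $A\odot B$. By McNaughton's theorem \cite{McN}, every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer coefficients is the truth function of a formula built by $\to$ from $\bar0$ and $n$ propositional variables.

There are also infinitely many \emph{semipropositional variables} $\p$ of type~1, with values $|\p|\le1$, and $\q$ of type~0, with values $|\q|\ge0$. These variables and the atomic $\RPL$-formulas are the \emph{atoms}. In a \emph{sequent} $\Gamma\To\Delta$, both sides are finite multisets of $\RPL$-formulas and semipropositional variables. The sequent is \emph{true} if $\sum_{F\in\Gamma}\|F\|\le\sum_{F\in\Delta}\|F\|$, and \emph{atomic} if all its members are atoms. A \emph{hypersequent} is a finite multiset of sequents. \emph{Throughout the paper, hypersequents have no free individual variables}, and ``sentence'' means ``$\RPL$-sentence''.

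A hypersequent is an \emph{axiom} of $\Gthree$ if, under each real interpretation (including values for the semipropositional variables), one of its atomic sequents is true. The rules are:
\begin{gather*}
\frac{\G\mid\Gamma,\p\To\Delta\mid B\To\p,A}{\G\mid\Gamma,A\to B\To\Delta}\,(\to\To)^3,
\qquad
\frac{\G\mid\Gamma\To\Delta;\quad\G\mid\Gamma,A\To B,\Delta}{\G\mid\Gamma\To A\to B,\Delta}\,(\To\to)^3,\\[4pt]
\frac{\G\mid\Gamma,\p\To\Delta\mid\forall xA\To\p\mid A(t)\To\p}{\G\mid\Gamma,\forall xA\To\Delta}\,(\forall\To)^3,
\qquad
\frac{\G\mid\Gamma\To A(a),\Delta}{\G\mid\Gamma\To\forall xA,\Delta}\,(\To\forall)^3,\\[4pt]
\frac{\G\mid\Gamma\To\q,\Delta\mid\q\To\exists xA\mid\q\To A(t)}{\G\mid\Gamma\To\exists xA,\Delta}\,(\To\exists)^3,
\qquad
\frac{\G\mid\Gamma,A(a)\To\Delta}{\G\mid\Gamma,\exists xA\To\Delta}\,(\exists\To)^3.
\end{gather*}
Here $t$ is a closed term, and the \emph{proper} symbol of an application ($\p$, $\q$, or the parameter $a$) does not occur in its conclusion. We write $\vdash\HH$ for provability in $\Gthree$, and $\vdash A$ for $\vdash(\To A)$. A rule is \emph{admissible} if its conclusion is provable whenever its premises are.

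It is convenient to identify $\Gamma\To\Delta$ with the multiset of \emph{signed formulas} $-F$ ($F\in\Gamma$) and $+F$ ($F\in\Delta$). By $\overline X$ we denote the signed formula $X$ with its sign reversed. We call $+\forall xA$ and $-\exists xA$ \emph{strong}, and $+\exists xA$ and $-\forall xA$ \emph{weak}. For such an $X$, we write $X[t]$ for $A(t)$ with the sign of $X$. The rules $(\forall\To)^3$ and $(\To\exists)^3$ then take the form on the left, where $Y$ is $-\p$ or $+\q$, respectively:
\begin{equation}\label{eq:weak}
\frac{\G\mid S,Y\mid\overline Y,X\mid\overline Y,X[t]}{\G\mid S,X},
\qquad\qquad
\frac{\G\mid S,X\mid S,X[t]}{\G\mid S,X}.
\end{equation}
The calculus $\Gtwo$ has no variables of type~0 and uses the rule on the right for weak $X$. Its axioms and other rules are as in $\Gthree$.

\section{Hyperreal interpretations and the completeness of $\Gthree$}\label{sec:compl}

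Let $\HR$ be the ultrapower of $\mathbb R$ by a fixed nonprincipal ultrafilter on $\mathbb N$. We use {\L}o\'s's theorem and the following instance of the $\aleph_1$-saturation of $\HR$ (see \cite{CK}).

\smallskip
(S) \emph{A countable system of strict and nonstrict linear inequalities over $\HR$, in countably many unknowns, has a solution if each finite subsystem has one.}
\smallskip

A \emph{hyperreal interpretation} $M$ is defined like a real one, except that its domain $\D$ is at most countable and the values of atoms lie in $\HR$, subject to the same bounds. Elements of $\D$ may be used in formulas as names for themselves. Quantifier-free sentences receive values as before. We do not require the infima and suprema needed for quantifiers to exist.

Instead, we assign to each closed signed formula $X$ a set $U(X)=U_M(X)\subseteq\HR$ of \emph{bounds}. Intervals are taken in $\HR$, and sets are added elementwise:
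\begin{align*}
U(\pm P)&=[\pm\|P\|,\infty)\quad\text{for an atom }P,\\
U(+(A\to B))&=[0,\infty)\cup\bigl(U(-A)+U(+B)\bigr),\\
U(-(A\to B))&=[0,\infty)\cap\bigl(U(+A)+U(-B)\bigr),\\
U(X)&=\textstyle\bigcup_{d\in\D}U(X[d])\quad\text{for strong }X,\\
U(X)&=\textstyle\bigcap_{d\in\D}U(X[d])\quad\text{for weak }X.
\end{align*}
The set $U(X)$ depends only on the domain and on the interpretation of the symbols in $X$. It is unchanged if a closed term is replaced by the name of its value.

For a sequent $S$, put $U(S)=[0,\infty)+\sum_{X\in S}U(X)$. We say that $M$ \emph{refutes} a hypersequent $\HH$ \emph{with margin} $\mu>0$ if $-\mu\in U(S)$ for all $S$ in $\HH$, and that $M$ \emph{refutes} $\HH$ if it does so with some margin. The \emph{width} of a sentence $A$ is the set
$$W(A)=U(+A)+U(-A).$$

\begin{lemma}\label{l:basic}
Under any hyperreal interpretation, all the sets $U(X)$ are upward closed, and the following hold for every sentence $A$.

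$(1)$ $0\in U(+A)\subseteq[-1,\infty)$ and $1\in U(-A)\subseteq[0,\infty)$.

$(2)$ If $A$ is quantifier-free, then $U(\pm A)=[\pm\|A\|,\infty)$.

$(3)$ $W(A)\subseteq[0,\infty)$.

$(4)$ Let $A=\mathsf Q_1x_1\ldots\mathsf Q_nx_nA_0$ with $A_0$ quantifier-free, and let $\mathsf Q_i'$ be the quantifier dual to $\mathsf Q_i$. Then, with quantifiers read classically over $\D$,
\begin{align*}
v\in U(+A)&\iff\mathsf Q_1'd_1\ldots\mathsf Q_n'd_n\ \|A_0(\vec d\,)\|\le v,\\
-v\in U(-A)&\iff\mathsf Q_1d_1\ldots\mathsf Q_nd_n\ \|A_0(\vec d\,)\|\ge v.
\end{align*}

$(5)$ $U(\pm(\bar1\to A))=U(\pm A)$, \ $U(+\neg A)=U(-A)-1$, \ $U(-\neg A)=U(+A)+1$.
\end{lemma}

\begin{proof}
Upward closure, (1), (2), and (4) follow by direct inductions, and (5) follows from (1). We prove (3) by induction on $A$; atoms are clear. Let $u\in U(+A)$ and $u'\in U(-A)$. If $A=B\to C$, then either $u\ge0$ and $u'\ge0$, or $u+u'\in W(B)+W(C)$. If $A=\mathsf QxB$, then one of the two sets is a union and the other an intersection, so $u+u'\in W(B(d))$ for some $d$.
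\end{proof}

\noindent\textbf{Example.}
For a positive infinitesimal $\delta$, put
$$I_\delta=\bigcup_{n\in\mathbb Z}[n\delta,\infty),\qquad J_\delta=\bigcap_{n\in\mathbb Z}[n\delta,\infty).$$
Both sets are invariant under translation by $\pm\delta$. So neither has a least element, and $I_\delta+J_\delta=J_\delta$. Also $0\notin J_\delta$. Let $\D=\mathbb Z$ and $|P(n)|=1/2+n\delta$. For the valid sentence $A=\exists x\forall y(P(x)\to P(y))$, we get $U(+A)=I_\delta$, so $\To A$ is refuted.

\begin{lemma}\label{l:dec}
Under any hyperreal interpretation:

$(1)$ $U(S,+(A\to B))=U(S)\cup U(S,-A,+B)$;

$(2)$ $U(S,-(A\to B))=U(S)\cap U(S,+A,-B)$;

$(3)$ $U(S,X)=\bigcup_dU(S,X[d])$ for strong $X$;

$(4)$ if $S=S_0,X_1,\ldots,X_m$, where $S_0$ is atomic, $m\ge1$, and all $X_i$ are weak, then $U(S)=\bigcap_{i,d}U(S^{i,d})$, where $S^{i,d}$ is $S$ with $X_i$ replaced by $X_i[d]$.
\end{lemma}

\begin{proof}
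Addition of sets distributes over unions. Upward closed sets form a chain under inclusion, so on them it also distributes over finite intersections. This gives (1)--(3).

In (4), the inclusion $\subseteq$ is clear. Let $v$ belong to the right-hand side. If $U(X_i)=U(X_i[d])$ for some $i,d$, then $v\in U(S)$. Otherwise, choose $l_{i,d}\in U(X_i[d])\setminus U(X_i)$ for all $i,d$, and let $s=\min U(S_0)$.

Given $d_1,\ldots,d_m$, take $e$ with $l_{1,d_1}\notin U(X_1[e])$. Since $v\in U(S^{1,e})$, we have $v\ge s+w_1+\dots+w_m$ with $w_1\in U(X_1[e])$ and $w_i\in U(X_i)$ for $i>1$. By upward closure, $w_i>l_{i,d_i}$ for all $i$. Thus $v>s+\sum_il_{i,d_i}$. It follows that each finite subsystem of
$$u_i\ge l_{i,d}\quad(1\le i\le m,\ d\in\D),\qquad s+u_1+\dots+u_m\le v$$
is solvable. By (S), so is the whole system. A solution satisfies $u_i\in U(X_i)$, whence $v\in U(S)$.
\end{proof}

\begin{lemma}\label{l:sound}
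No hyperreal interpretation refutes an axiom. If $M$ refutes the conclusion of a rule application in $\Gthree$ or $\Gtwo$ with margin $\mu$, then some premise is refuted with margin $\mu/2$ by an interpretation that differs from $M$ at most on the proper symbol of the application.
\end{lemma}

\begin{proof}
The falsity of the atomic sequents of a hypersequent, together with the bounds on its atoms, is a finite system of linear inequalities with rational coefficients. If the system is solvable in $\HR$, then it is solvable in $\mathbb R$. A real solution is realized by an interpretation on the closed terms, so the hypersequent is not an axiom.

For $(\To\to)^3$, use Lemma~\ref{l:dec}(1). For a strong principal formula, use Lemma~\ref{l:dec}(3) and interpret $a$ by a suitable $d$. For the right-hand rule in \eqref{eq:weak}, use $U(X)\subseteq U(X[t])$.

In each remaining rule, the principal sequent $S,X$ is replaced by $S,Y$, where $Y$ is $-\p$ or $+\q$, and by sequents $\overline Y,T$ with $U(X)\subseteq U(T)$. Write $-\mu=s+v$ with $s\in U(S)$ and $v\in U(X)$, and put $y=v+\mu/2$. Set $\|\p\|=-y$ or $\|\q\|=y$; by Lemma~\ref{l:basic}(1), this value is allowed for the type of the variable. Then $-\mu/2=s+y\in U(S,Y)$ and $-\mu/2=-y+v\in U(\overline Y,T)$.
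\end{proof}

\begin{theorem}[soundness and completeness of $\Gthree$]\label{th:compl}
$\vdash\HH$ iff no hyperreal interpretation refutes $\HH$. Moreover, an unprovable hypersequent is refuted by an interpretation whose domain is the set of closed terms.
\end{theorem}

\begin{proof}
Lemma~\ref{l:sound} gives soundness. Suppose that $\HH$ is unprovable.

1. We build a sequence $\HH=\HH_0,\HH_1,\ldots$ by applying rules backward and choosing an unprovable premise each time. Non-atomic sequent occurrences are processed in order of appearance, so each eventually becomes principal. We stop if none is left.

Let $t_0,t_1,\ldots$ list the closed terms, each infinitely often. Every sequent occurrence carries a counter. When the left-hand rule in \eqref{eq:weak} is applied to an occurrence with counter $k$, we use the term $t_k$ and give the new sequent $\overline Y,X$ the counter $k+1$. All other occurrences get the counter $0$ when they appear.

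2. Atomic sequents are never removed, and no $\HH_n$ is an axiom. By (S), the closed atoms can be given allowed hyperreal values that make all atomic sequents of all $\HH_n$ false. Let $M$ be the interpretation on the closed terms with these values.

3. We show that $M$ refutes every sequent of every $\HH_n$, by induction on the number of logical symbols in the sequent. Atomic sequents are refuted by item~2. Consider a sequent $S,X$ in which $X$ becomes principal.

3.1. If $X$ is $+(A\to B)$ or is strong, use Lemma~\ref{l:dec}(1) or (3).

3.2. Let $X=-(A\to B)$. The sequents $(S,-\p)$ and $(+\p,+A,-B)$ are refuted by the induction hypothesis. The latter gives $-\|\p\|\in U(+A)+U(-B)$. Since also $-\|\p\|\ge0$, we have $U(-\p)\subseteq U(X)$. So $S,X$ is refuted.

3.3. Let $X$ be weak, and let the counter be $k$. Then the sequence contains sequents
$$(S,Y_0),\qquad(\overline{Y_j},Y_{j+1}),\qquad(\overline{Y_j},X[t_{k+j}])\qquad(j=0,1,\ldots),$$
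all refuted by the induction hypothesis. For $y_j=\min U(Y_j)$, we obtain $y_{j+1}<y_j$ and $y_j\in U(X[t_{k+j}])$. Hence $y_0\in U(X[t])$ for every closed term $t$. Thus $U(Y_0)\subseteq U(X)$, and $S,X$ is refuted.

As $\HH$ is finite, its sequents are refuted with a common margin.
\end{proof}

\begin{theorem}\label{th:two}
A hypersequent without variables of type~$0$ is provable in $\Gtwo$ iff it is provable in $\Gthree$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:sound} and Theorem~\ref{th:compl}, it suffices to refute every $\Gtwo$-unprovable hypersequent. Call a sequent \emph{stable} if all its members are atomic or weak. We repeat the preceding proof in $\Gtwo$ with a different schedule. To each unstable sequent, we eventually apply a rule whose principal formula is not weak. To each stable sequent, we eventually apply the right-hand rule in \eqref{eq:weak} with each weak member and each closed term. This is possible because there are countably many tasks and stable sequents are never removed.

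Only item 3.3 changes. If $S$ is stable and non-atomic, then each $U(S^{i,t})$ contains a negative number by the induction hypothesis. By (S), one negative number belongs to all these sets. By Lemma~\ref{l:dec}(4), it belongs to $U(S)$.
\end{proof}

\noindent\textbf{Remark 1.}
Theorem~\ref{th:two} answers the part of Problem~1 in \cite{Ger18a} that concerns $\Gtwo$. Since the rules of $\Gthree$ are invertible \cite[Lemma~4]{Ger18a}, it also shows that the left implication rule of $\Gtwo$ is invertible on hypersequents without free variables; cf.\ \cite[Remark~1]{Ger18a}.

\section{Prenex forms that preserve provability}\label{sec:prenex}

The usual prenexing does not preserve provability: the unprovable sentence in the Example is a prenex form of the provable sentence $\forall xP(x)\to\forall yP(y)$. We construct two other prenex forms, one for each side of a sequent.

\begin{theorem}\label{th:prenex}
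Given a sentence $C$, one can construct prenex sentences $C^R$ and $C^L$ such that, under every hyperreal interpretation,
$$U(+C^R)=U(+C)\quad\text{and}\quad U(-C^L)=U(-C).$$
In particular, $\vdash C$ iff $\vdash C^R$. Moreover, $\vdash C\To A$ and $\vdash A\To C$ for $A=C^R$ and for $A=C^L$. If $C$ is an $\Luk$-sentence, then so are $C^R$ and $C^L$.
\end{theorem}

\begin{proof}
One of the identities of Lemma~\ref{l:dec} applies to each non-atomic sequent, and it reduces the number of logical symbols. Applying these identities recursively, we express the condition $v\in U(\pm C)$ by a classical formula that does not depend on the interpretation. This formula is built by conjunctions, disjunctions, and quantifiers over $\D$ from inequalities $\ell\le v$. Here each $\ell$ is a sum of expressions $\pm\|P\|$ with $P$ an atomic formula.

Bring the classical formula to prenex form. Its matrix is equivalent to one inequality $L\le v$, where $L$ is built from the sums $\ell$ by $\max$ and $\min$. We apply McNaughton's theorem, treating all atomic formulas, including truth constants, as variables. The identities it provides also hold in $\HR$.

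For the sign $+$, take a quantifier-free $A_0$ with $\|A_0\|=\max(-1,\min(0,L))$. If $-1\le v<0$, then $L\le v$ iff $\|A_0\|\le v$. Let $C^R$ be $A_0$ preceded by the dual of the classical prefix. By Lemma~\ref{l:basic}(4), the sets $U(+C^R)$ and $U(+C)$ agree on $[-1,0)$. By Lemma~\ref{l:basic}(1), they agree elsewhere.

For the sign $-$, take $A_0$ with $-\|A_0\|=\max(0,\min(1,L))$, and let $C^L$ be $A_0$ preceded by the classical prefix itself. The same argument applies to the interval $[0,1)$.

Finally, for each of the four sequents $S$ in the statement, $U(S)$ is the width of $C$, $C^R$, or $C^L$. So the assertions about provability follow from Lemma~\ref{l:basic}(3) and Theorem~\ref{th:compl}.
\end{proof}

\begin{lemma}\label{l:closed}
Let $C$ be a sentence. Under any hyperreal interpretation:

$(1)$ if $X=\pm C$ and $v\notin U(X)$, then $v+\varepsilon\notin U(X)$ for some $\varepsilon>0$;

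$(2)$ if $C$ is prenex with matrix $C_0$ and $U(+C)$ has a least element $g$, then $g=\|C_0(\vec d\,)\|$ for some $\vec d$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:prenex}, we may assume in (1) too that $C$ is prenex with matrix $C_0$. Let $Z$ be the countable set of the numbers $\|C_0(\vec d\,)\|$ taken with the sign of $X$. By Lemma~\ref{l:basic}(4), whether $v\in U(X)$ depends only on the set $\{z\in Z:z\le v\}$. By (S), for each $v$ there is $\varepsilon>0$ such that $[v-\varepsilon,v+\varepsilon]$ contains no element of $Z\setminus\{v\}$. This gives (1). It also shows, for $X=+C$, that $g\notin Z$ would imply $g-\varepsilon\in U(+C)$ for some $\varepsilon>0$, which gives (2).
\end{proof}

\section{Admissible cuts}\label{sec:cut}

Call a sentence $C$ \emph{determinate under} $M$ if, for every $v\in\HR$,
$$v\in U(+C)\quad\text{or}\quad-v\in U(-C).$$
Call it \emph{determinate} if this holds under every hyperreal interpretation.

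\begin{lemma}\label{l:det}
Every prenex sentence is determinate. If $C$ is determinate, then $\cut_C$ is admissible.
\end{lemma}

\begin{proof}
In Lemma~\ref{l:basic}(4), the negation of the first right-hand side implies the second. This proves the first assertion.

Suppose that $M$ refutes the conclusion $\G\mid S_1,S_2$ of a cut with premises $\G\mid S_1,+C$ and $\G\mid S_2,-C$. Take $s_i\in U(S_i)$ with $s_1+s_2<0$, and take $v$ with $s_2<v<-s_1$. If $v\in U(+C)$, then $M$ refutes the first premise. If $-v\in U(-C)$, then it refutes the second. Now apply Theorem~\ref{th:compl}.
\end{proof}

Sentences $C$ and $A$ are \emph{interchangeable} if replacing an occurrence of $C$ as a sequent member by $A$ never changes whether a hypersequent is provable.

\begin{theorem}[admissible cuts]\label{th:cut}
The rule $\cut_C$ is admissible for every prenex sentence $C$. For an arbitrary sentence $C$, the following are equivalent:

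$(1)$ $\cut_C$ is admissible;

$(2)$ $\vdash C^R\To C^L$;

$(3)$ $C$ is determinate;

$(4)$ $C$ is interchangeable with a prenex sentence.
\end{theorem}

\begin{proof}
Lemma~\ref{l:det} gives the first assertion and shows that (3) implies (1). To derive (2) from (1), cut the provable sequents $C^R\To C$ and $C\To C^L$.

Suppose that (3) fails, so that $v\notin U(+C)$ and $-v\notin U(-C)$ under some $M$. By Lemma~\ref{l:closed}(1) and Theorem~\ref{th:prenex}, $v+\varepsilon\notin U(+C^R)$ for some $\varepsilon>0$, and $-v\notin U(-C^L)$. Prenex sentences are determinate, so $-v-\varepsilon\in U(-C^R)$ and $v\in U(+C^L)$. Thus $M$ refutes $C^R\To C^L$, and (2) fails.

If (1) holds, then cuts on both $C$ and $C^R$ are admissible. By Theorems~\ref{th:compl} and~\ref{th:prenex}, $\G\mid C\To C^R$ and $\G\mid C^R\To C$ are provable for any $\G$. Cuts with these hypersequents show that $C$ and $C^R$ are interchangeable. Conversely, if (4) holds, replace $C$ by the prenex sentence in both premises of a cut, and cut on that sentence.
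\end{proof}

We next give a syntactic condition. A subformula occurrence is \emph{positive} in $A$ if it lies within an even number of antecedents of implications of $A$, and \emph{negative} otherwise. Positive occurrences of $\exists$ and negative occurrences of $\forall$ are \emph{weak in} $A$; the other quantifier occurrences are \emph{strong in} $A$. A formula is \emph{homogeneous} if all its quantifier occurrences are of one of these two kinds. It is \emph{tame} if each of its subformulas of the form $A\to B$ is homogeneous or has a quantifier-free side.

Call a sentence \emph{simple} if it contains no truth constants, function symbols, or vacuous quantifiers, and no predicate symbol occurs in it twice.

\begin{theorem}\label{th:tame}
If a sentence $C$ is tame, then $\cut_C$ is admissible. For simple sentences, the converse also holds.
\end{theorem}

\begin{proof}
1. Fix $M$. We prove by induction that every tame sentence $C$, possibly with names, is determinate under $M$. Atoms are clear.

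1.1. Suppose that $C$ begins with a quantifier, and let $X$ be the weak one of $\pm C$. If $v\notin U(X)$, then $v\notin U(X[d])$ for some $d$. Hence $-v\in U(\overline X[d])\subseteq U(\overline X)$.

1.2. Suppose that $C=A\to B$ has a quantifier-free side. Put $X=+B$ and $c=-\|A\|$ if $A$ is quantifier-free, and put $X=-A$ and $c=\|B\|$ otherwise. Then
$$U(+C)=[0,\infty)\cup(c+U(X)),\qquad U(-C)=[0,\infty)\cap(-c+U(\overline X)).$$
If $v\notin U(+C)$, then $v<0$ and $v-c\notin U(X)$. So $c-v\in U(\overline X)$ and $-v\in U(-C)$.

1.3. Suppose that $C$ is homogeneous. Put $X=+C$ if all its quantifier occurrences are weak, and $X=-C$ otherwise. Obtain $X_0(\vec x)$ from $X$ by renaming the bound variables apart and erasing the quantifiers. We claim that
$$U(X)=\bigcap_{\vec d}U(X_0(\vec d\,)),\qquad U(\overline X)=\bigcup_{\vec d}U(\overline{X_0}(\vec d\,)).$$
This follows by induction on the homogeneous sentence. The only step that needs more than distributivity is the inclusion $\supseteq$ in the identity
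$$\bigcap_i[a_i,\infty)+\bigcap_j[b_j,\infty)=\bigcap_{i,j}[a_i+b_j,\infty)$$
for countable families. If $v\ge a_i+b_j$ for all $i,j$, then (S) gives $u$ with $a_i\le u\le v-b_j$ for all $i,j$, and $v=u+(v-u)$. The claim and Lemma~\ref{l:basic}(2) imply that $C$ is determinate under $M$.

2. Let $C$ be simple and not tame. Take a non-homogeneous subformula $A\to B$ with quantifiers on both sides. There are quantifier occurrences, one in $A$ and one in $B$, of different kinds in $A\to B$. Regarded in $A$ and in $B$, respectively, they are of the same kind. For each of them, choose an argument place of an atom that is occupied by a variable it binds. Let $P$ and $P'$ be the predicate symbols of these two atoms.

Take $\D=\mathbb Z$ and a positive infinitesimal $\delta$. Let $P$ and $P'$ depend only on the chosen places, with values $1/2+n\delta$ and $r+n\delta$ at $n$. Here $r=1/4$ if the atom with $P'$ is positive in $B$, and $r=3/4$ otherwise.

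Consider the paths from the root of the formula tree of $C$ to the two atoms. Each implication on these paths, other than $A\to B$, has one side off the paths. No predicate symbol is repeated, so we can interpret the symbols of that side by the constants $0$ and $1$ to give it either of the values $0$ and $1$. We give it the value $1$ if it is an antecedent and $0$ if it is a consequent. It then has the same bounds as $\bar1$ or $\bar0$, so the implication acts on bounds as in Lemma~\ref{l:basic}(5). A quantifier on the paths other than the two chosen ones has no effect, since all its instances have the same bounds.

Consequently, if the chosen occurrences are strong in $A$ and $B$, then for all values of the free variables,
\begin{align*}
U(+A)&=-\tfrac12+I_\delta,&U(-A)&=\tfrac12+J_\delta,\\
U(+B)&=-\tfrac34+I_\delta,&U(-B)&=\tfrac34+J_\delta.
\end{align*}
If they are weak, then $I_\delta$ and $J_\delta$ change places. In both cases,
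$$U(-A)+U(+B)=-\tfrac14+J_\delta,\qquad U(+A)+U(-B)=\tfrac14+J_\delta.$$
So determinacy of $A\to B$ fails at $v=-1/4$. By Lemma~\ref{l:basic}(5), if determinacy of $E$ fails at $v$, then that of $\bar1\to E$ fails at $v$ and that of $\neg E$ fails at $-v-1$. Hence $C$ is not determinate, and Theorem~\ref{th:cut} applies.
\end{proof}

For instance, cut is admissible on $\forall xP(x)\to\exists yP'(y)$ and on $\exists xP(x)\to\forall yP'(y)$, but not on $\forall xP(x)\to\forall yP'(y)$.

\section{Admissible cancellations and undecidability}\label{sec:can}

Call a sentence $C$ \emph{exact} if $0\in W(C)$ under every hyperreal interpretation. By Lemma~\ref{l:basic}(3), this means that under each such interpretation there is $g$ with $U(+C)=[g,\infty)$ and $U(-C)=[-g,\infty)$.

\begin{lemma}\label{l:exact}
A prenex sentence $A$ is exact iff $U(+A)$ has a least element under every hyperreal interpretation.
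\end{lemma}

\begin{proof}
Let $g=\min U(+A)$. By determinacy, $-g+\varepsilon\in U(-A)$ for all $\varepsilon>0$. By Lemma~\ref{l:closed}(1), $-g\in U(-A)$. The converse is clear.
\end{proof}

\begin{theorem}[admissible cancellations]\label{th:can}
For a sentence $C$, the following are equivalent: $(1)$~$\can_C$ is admissible; $(2)$~$\cut_{C\to C}$ is admissible; $(3)$~$C$ is exact.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:basic}(3),
\begin{equation}\label{eq:CC}
U(+(C\to C))=[0,\infty),\qquad U(-(C\to C))=W(C).
\end{equation}
So $C\to C$ is determinate under $M$ iff $W(C)$ contains all positive numbers. By Lemma~\ref{l:closed}(1), this holds iff $0\in W(C)$. Thus (2) and (3) are equivalent by Theorem~\ref{th:cut}.

If $C$ is exact, then $U(S,+C,-C)=U(S)$, and (1) follows by Theorem~\ref{th:compl}.

Assume (1), and put $K=(C\to C)^L$, so that $U(-K)=W(C)$. Then $U(C\To C,K)=W(K)$, and hence $\vdash C\To C,K$. Cancellation gives $\vdash K$. Therefore $U(+K)$ never contains a negative number. As $K$ is determinate, $U(-K)=W(C)$ always contains all positive numbers, which gives (2).
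\end{proof}

Exactness is a much stronger condition than determinacy.

\begin{theorem}\label{th:qf}
If $\can_C$ is admissible, then $C$ is equivalent to a quantifier-free sentence.
\end{theorem}

\begin{proof}
Let $A=C^R$, with matrix $A_0$. By Theorem~\ref{th:prenex} and the soundness of $\Gthree$ for real interpretations \cite[Theorem~1]{Ger18a}, $A$ is equivalent to $C$. By Theorem~\ref{th:can} and Lemma~\ref{l:exact}, $A$ is exact. Put $g(M)=\min U_M(+A)$.

In this proof, an atom is a predicate symbol with closed arguments. A \emph{ground form} is a finite expression $r+\sum n_\alpha|\alpha|$, where $r\in\mathbb Q$, $n_\alpha\in\mathbb Z$, and the $\alpha$ are atoms of the signature (without names). Let $\ell_1,\ell_2,\ldots$ list the ground forms.

\smallskip
1. \emph{For each hyperreal interpretation $M$, we have $g(M)=\ell_i(M)$ for some $i$.}

1.1. Add new constants $c_{d,j}$ ($d\in\D$, $j\in\mathbb Z$) to the signature, and let $T$ be the resulting algebra of closed terms. Let $h:T\to\D$ be the surjective homomorphism with $h(c_{d,j})=d$. Let $\tau$ be the automorphism of $T$, over the original signature, with $\tau(c_{d,j})=c_{d,j+1}$. Then $h\tau=h$.

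Call an atom with arguments in $T$ \emph{movable} if it contains a new constant. The $\tau$-orbit of a movable atom is infinite. Numbering the orbits and ordering each of them like $\mathbb Z$, we get a $\tau$-invariant linear order $\prec$ on the movable atoms.

Let $V_0\subseteq\HR$ be the $\mathbb Q$-linear span of $1$ and all values of predicates in $M$; it is countable. By (S), there are positive $\varepsilon_\alpha$, for movable $\alpha$, such that for all $n\in\mathbb N$,
$$n\varepsilon_\alpha<\varepsilon_\beta\ \text{ if }\alpha\prec\beta,\qquad n\varepsilon_\alpha<w\ \text{ if }0<w\in V_0.$$
Let $V=V_0\oplus\bigoplus_\alpha\mathbb Q\varepsilon_\alpha$. A nonzero element of $V$ has the sign of its $V_0$-component, if that is nonzero. Otherwise it has the sign of its nonzero coefficient with the $\prec$-greatest index. So the linear bijection $\theta:V\to V$ that fixes $V_0$ pointwise and takes $\varepsilon_\alpha$ to $\varepsilon_{\tau\alpha}$ preserves order. Its fixed points are exactly the elements of $V_0$, since the orbits are infinite.

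1.2. Define an interpretation $M'$ on the algebra $T$. Put $|\alpha|_{M'}=|h\alpha|_M$ if $\alpha$ is not movable, and otherwise put
$$|\alpha|_{M'}=|h\alpha|_M+s_\alpha\varepsilon_\alpha,$$
where $s_\alpha=1$ if $|h\alpha|_M<1/2$ and $s_\alpha=-1$ if not. Then $\theta|\alpha|_{M'}=|\tau\alpha|_{M'}$, and hence $\theta\|A_0(\vec t\,)\|_{M'}=\|A_0(\tau\vec t\,)\|_{M'}$. By Lemma~\ref{l:basic}(4), $\theta$ maps $V\cap U_{M'}(+A)$ onto itself.

By Lemma~\ref{l:closed}(2), $g(M')=\|A_0(\vec t\,)\|_{M'}$ for some $\vec t$. So $g(M')$ lies in $V$ and is the least element of $V\cap U_{M'}(+A)$. It is therefore fixed by $\theta$, that is, $g(M')\in V_0$.

Evaluating the minima in $A_0(\vec t\,)$, write $g(M')=r+\sum n_\alpha|\alpha|_{M'}$ with $r\in\mathbb Q$, $n_\alpha\in\mathbb Z$, and distinct atoms $\alpha$. For movable $\alpha$, the coefficient of $\varepsilon_\alpha$ in this sum is $n_\alpha s_\alpha$, so $n_\alpha=0$. Thus $g(M')=\ell_i(M)$ for some $i$.

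1.3. Let $0<w\in V_0$. For every $\vec t$, the values $\|A_0(\vec t\,)\|_{M'}$ and $\|A_0(h\vec t\,)\|_M$ differ by at most a finite sum of numbers $\varepsilon_\alpha$, and hence by less than $w$. Since $h$ is surjective, Lemma~\ref{l:basic}(4) gives $|g(M)-g(M')|\le w$. By Lemma~\ref{l:closed}(2), $g(M)\in V_0$, so this difference lies in $V_0$. As $w$ is arbitrary, $g(M)=g(M')$.

\smallskip
2. \emph{Finitely many ground forms suffice for all real interpretations.}

Let $T_0$ be the algebra of closed terms with countably many new constants, and let $\mathcal M$ be the set of real interpretations on $T_0$. Every real interpretation gives the same values to sentences as some member of $\mathcal M$. Indeed, take a countable subalgebra closed under witnesses that approximate each infimum and supremum to within each $1/n$, and pull the predicates back along a homomorphism from $T_0$ onto it. Each $M\in\mathcal M$ is also a hyperreal interpretation. For it, $g(M)$ is real by Lemma~\ref{l:closed}(2) and equals $\|A\|_M$ by Lemma~\ref{l:basic}(4).

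Suppose that for each $k$ there is $M_k\in\mathcal M$ with $g(M_k)\ne\ell_i(M_k)$ for all $i\le k$. Form the ultraproduct of the $M_k$ by the ultrafilter that defines $\HR$, and let $g\in\HR$ be the class of the sequence $g(M_k)$. By {\L}o\'s's theorem, both right-hand sides in Lemma~\ref{l:basic}(4) hold in the ultraproduct for $v=g$, and $g$ differs from the value of every $\ell_i$. Pass to a countable subalgebra closed under Skolem functions for these two conditions. This gives a hyperreal interpretation $M$ with $g(M)=g$, contrary to item~1.

Hence there is $m$ such that $\|A\|_M\in\{\ell_1(M),\ldots,\ell_m(M)\}$ for all $M\in\mathcal M$.

\smallskip
3. Let $\alpha_1,\ldots,\alpha_n$ be the atoms in $\ell_1,\ldots,\ell_m$. The set $\mathcal M$ is a cube with one coordinate for each atom over $T_0$, and $|A|_M$ is a Lipschitz function on it in the supremum metric. If two points of $\mathcal M$ agree on $\alpha_1,\ldots,\alpha_n$, then this function takes at most $m$ values on the segment joining them, and so is constant there. Therefore
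$$|A|_M=f(|\alpha_1|_M,\ldots,|\alpha_n|_M)$$
for a continuous $f:[0,1]^n\to[0,1]$ that agrees at each point with some $1+\ell_i$, $i\le m$.

The hyperplanes on which two distinct forms agree cut $[0,1]^n$ into finitely many convex polytopes. By continuity, $f$ agrees with a single $1+\ell_i$ on each of them. A continuous piecewise linear function on a closed convex domain is a maximum of minima of its linear pieces \cite{Ov}. Since $0\le f\le1$, we may truncate the pieces to $[0,1]$. Each truncated piece is expressed by a quantifier-free sentence: apply McNaughton's theorem, with a truth constant supplying the fractional part of the constant term. Finally, $\max$ and $\min$ are expressible.
\end{proof}

\noindent\textbf{Remark 2.}
The converse of Theorem~\ref{th:qf} is false. The sentence in the Example is equivalent to $\bar1$, but it is not exact, since $I_\delta$ has no least element.

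Nor need the equivalence in the theorem be provable in $\Gthree$. Let $Q$ be a nullary predicate symbol and $C=\forall x\exists yB$, where $B$ is quantifier-free and
$$|B|=\min\bigl(|Q|,\max(0,|P(y)|-|P(x)|-|Q|)\bigr).$$
Suppose that for every $d$ there is $e$ with $|P(e)|>|P(d)|+|Q|$. Using this twice, we find for every $d$ an $e$ with $|B(d,e)|=|Q|$, so $\min U(+C)=\|Q\|$. Otherwise $\min U(+C)=-1$. Thus $C$ is exact. Under a real interpretation, the first case forces $|Q|=0$, so $C$ is equivalent to $\bar0$. But the interpretation from the Example, with $|Q|=\delta/2$, refutes $C\To\bar0$.

\begin{theorem}\label{th:undec}
Over an effectively given signature, the set of sentences $C$ for which $\cut_C$ is admissible is recursively enumerable, and so is the corresponding set for $\can_C$. Both sets are undecidable if the signature contains a subsignature $\mathfrak S$ over which classical validity of existential sentences is undecidable, together with a unary predicate symbol $P\notin\mathfrak S$.
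\end{theorem}

\begin{proof}
The first assertion follows from Theorems~\ref{th:cut}(2) and~\ref{th:can}(2).

By \cite[Theorem~6]{Ger18a}, $\Gthree$-provability of existential $\Luk$-sentences over such an $\mathfrak S$ is undecidable. Given such a sentence $E=\exists\vec xE_0$, put $F=\exists\vec x\,\exists y(E_0\vee P(y))$ with $y$ new. By Theorem~\ref{th:can}, it suffices to show that $\vdash E$ iff $F$ is exact.

We have $U(+F)\subseteq U(+E)$, since $\vee$ expresses $\max$. If $\vdash E$, then $U(+F)$ is always $[0,\infty)$, and $F$ is exact by Lemma~\ref{l:exact}.

If $E$ is unprovable, then $\To E$ is refuted with some margin $\mu\le1$ on an infinite domain $\{d_n:n\in\mathbb Z\}$. Take $\delta>0$ with $n\delta<\mu/2$ for all $n$, and put $\|P(d_n)\|=-\mu/2+n\delta$. All the values $\|E_0(\vec d\,)\|$ are at most $-\mu$. So $U(+F)=-\mu/2+J_\delta$, which has no least element.
\end{proof}

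\section{Replacing all cuts by one prenex cancellation}\label{sec:one}

Cuts on prenex sentences add no provable sentences to $\Gthree$. We now show that cancellations of prenex sentences add all those that arbitrary cuts add.

We use an approximate form of determinacy. Let $X=\pm B$ and $\eta\in W(B)$. Then
\begin{equation}\label{eq:approx}
\text{for every }v,\quad v\in U(X)\ \text{ or }\ \eta-v\in U(\overline X).
\end{equation}
Indeed, write $\eta=u+u'$ with $u\in U(X)$ and $u'\in U(\overline X)$. Either $u\le v$ or $u'<\eta-v$.

\begin{lemma}\label{l:width}
Let $\mathcal B$ be a nonempty set of $\RPL$-formulas closed under subformulas, and let $M$ be a hyperreal interpretation. Let $W_{\mathcal B}$ be the intersection of the sets $W(B(\vec d\,))$ over all $B\in\mathcal B$ and all values $\vec d$ of the free variables. If $w\in W_{\mathcal B}$, then $w/n\in W_{\mathcal B}$ for every integer $n\ge1$.
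\end{lemma}

\begin{proof}
We may assume $w>0$. By induction on an instance $B$ of a formula in $\mathcal B$, we show that $w/n\in W(B)$ for all $n$. For an atom, $W(B)=[0,\infty)$.

1. For $B=B_1\to B_2$, it suffices to check that $W(B_1)+W(B_2)\subseteq W(B)$. An element of the left-hand side is $u+u'\ge0$ with $u\in U(-B_1)+U(+B_2)$ and $u'\in U(+B_1)+U(-B_2)$. Then $\min(0,u)\in U(+B)$ and $\max(0,u')\in U(-B)$. The sum of these two numbers is at most $\max(0,u+u')=u+u'$.

2. Suppose that $B$ begins with a quantifier. Let $X$ be the weak one of $\pm B$, and put $\eta=w/n$. By the induction hypothesis, \eqref{eq:approx} holds for each $X[d]$. Hence it holds for $X$, as in item 1.1 of the proof of Theorem~\ref{th:tame}.

Write $w=u+u'$ with $u\in U(X)$ and $u'\in U(\overline X)$. By Lemma~\ref{l:basic}(3), $u-(n+1)\eta\notin U(X)$. So some $v$ among $u,u-\eta,\ldots,u-n\eta$ satisfies $v\in U(X)$ and $v-\eta\notin U(X)$. By \eqref{eq:approx}, $2\eta-v\in U(\overline X)$. Thus $2w/n\in W(B)$, and $n$ is arbitrary.
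\end{proof}

\begin{theorem}\label{th:one}
Given a proof of a sentence $A$ in $\Gthree$ extended with cuts on arbitrary sentences, one can construct a prenex sentence $F$ such that
$$\vdash F\To F,A\qquad\text{and}\qquad\vdash F\to F\To A.$$
Thus $A$ has a proof whose only step outside $\Gthree$ is a final $\can_F$, and a proof whose only such step is a final $\cut_{F\to F}$.
\end{theorem}

\begin{proof}
In the cut formulas of the given proof, replace all parameters by new variables. Let $\mathcal B$ consist of $\bar0$ and all subformulas of the resulting formulas. Fix $M$. The set $W_{\mathcal B}$ is upward closed, contains $1$, and is contained in $[0,\infty)$. It does not depend on the interpretation of parameters or semipropositional variables.

1. We claim that $M$ does not refute $\To A$ with a margin in $W_{\mathcal B}$. Otherwise we can move up the proof, keeping a refutation with such a margin, until we reach an axiom and contradict Lemma~\ref{l:sound}. For the rules of $\Gthree$, this is possible by Lemmas~\ref{l:sound} and~\ref{l:width}.

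Consider a cut with premises $\G\mid S_1,+C$ and $\G\mid S_2,-C$ whose conclusion is refuted with margin $\mu\in W_{\mathcal B}$. Write $-\mu=s_1+s_2$ with $s_i\in U(S_i)$. Put $\eta=\mu/3$, so that $\eta\in W_{\mathcal B}\subseteq W(C)$. By \eqref{eq:approx}, either $-s_1-\eta\in U(+C)$ or $s_1+2\eta\in U(-C)$. Accordingly, the first or the second premise is refuted with margin $\eta$. This proves the claim.

If $v\in U(+A)$, $w\in W_{\mathcal B}$, and $v+w<0$, then $-v$ would be such a margin. Hence
\begin{equation}\label{eq:margin}
U(+A)+W_{\mathcal B}\subseteq[0,\infty).
\end{equation}

2. For $B\in\mathcal B$, let $K_B$ be the universal closure of $B\to B$. By \eqref{eq:CC}, the sets $U(-K_B)$ have intersection $W_{\mathcal B}$. They are upward closed subsets of $[0,\infty)$, so their sum is contained in $W_{\mathcal B}$. By Lemma~\ref{l:width}, it equals $W_{\mathcal B}$.

Let $K$ be the $\odot$-product of all the $K_B$. Lemma~\ref{l:basic}(5) gives
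$$U(-(E\odot E'))=[1,\infty)\cup\bigl(U(-E)+U(-E')\bigr),$$
and therefore $U(-K)=W_{\mathcal B}$. Put $F=K^L$. This sentence does not depend on $M$, and $U(-F)=W_{\mathcal B}$.

3. Let $u\in U(+F)$ and $w\in U(-F)$. By Lemma~\ref{l:width}, $w/2\in U(-F)$, so $u+w\ge w/2$ by Lemma~\ref{l:basic}(3). Thus $W(F)\subseteq W_{\mathcal B}$. For both sequents $S$ in the statement, $U(S)=W(F)+U(+A)$, which contains no negative number by \eqref{eq:margin}. Since $M$ is arbitrary, both are provable by Theorem~\ref{th:compl}. So is $\To F\to F$, by \eqref{eq:CC}.
\end{proof}

\section{Conclusion}

For hypersequents without free variables, we characterized $\Gthree$-provability by hyperreal interpretations and determined the sentences on which cut and cancellation are admissible. On prenex sentences the two rules lie at opposite extremes. Cut yields nothing new, while a single cancellation yields any sentence provable with arbitrary cuts.

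The characterizations carry over to the calculus of Baaz and Metcalfe. By \cite{Ger18b}, $\GL$ and $\Gthree$ prove the same $\Luk$-hypersequents, so Theorem~\ref{th:compl} holds for $\GL$. If $C$ is an $\Luk$-sentence, then the necessity of determinacy and exactness in Theorems~\ref{th:cut} and~\ref{th:can} was proved using only $\Luk$-sequents. Hence $\cut_C$ (respectively, $\can_C$) is admissible for $\GL$ iff it is admissible for $\Gthree$.

We leave the following problems open.

1. Our proofs of admissibility are semantic and give no bounds on proof size. Find a syntactic procedure that eliminates prenex cuts, and estimate its cost.

2. Determine whether sentences with the properties of $C^R$ and $C^L$ can always be chosen of size polynomial in that of $C$.

3. Describe the signatures over which admissibility of $\cut_C$ is decidable.

\end{document}
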